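# Complete Symmetry Breaking with Polynomial Delay for Groups without Large Alternating Sections

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of constraint satisfaction problems (CSPs) is *conservative* if reducing domains never leads out of it. Given an instance of a tractable conservative class and generators of a group $G$ of its symmetries, we list exactly one solution from every orbit of $G$. For fixed $d$, delay and space are polynomial whenever $G$ has no section isomorphic to the alternating group $A_d$. This covers all solvable groups. For variable symmetries, we can list exactly the solutions that satisfy all $|G|$ lexleader constraints, in a variable order which we compute. With other representatives, the polynomial bounds extend to groups that meet the condition modulo a given normal subgroup of interchangeable variables, values or rows. For an arbitrary group permuting $n$ variables with $q$ values, we obtain polynomial space and a delay of $(nq)^{O(\sqrt n)}$ times a polynomial. Januschowski, Smith and van Dongen stated polynomial delay for partial symmetry breaking by certain lexleader constraints. We show that their statement fails unless $\mathcal P=\mathcal{NP}$, even if the constraints come from a solvable group.

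## 1 Introduction

When all solutions of a CSP are wanted, the output may be exponentially long. The usual standard of efficiency is therefore *polynomial delay*: the waiting time for the first solution, for each further solution and for termination is polynomial. Every tractable conservative class meets this standard, because a backtrack search can ask at each node whether a solution lies below it.

For a symmetric CSP we would rather see one solution per orbit. Januschowski, Smith and van Dongen (2010), henceforth JSD, asked whether symmetry breaking preserves polynomial delay. Their main result (their Theorem 7 and Corollaries 8 and 9) states that it does for conservative classes, provided that the added lexleader constraints belong to a family called LEX. Their delay is polynomial in the instance *and the added constraints*. A delay polynomial in the instance alone thus comes with no guarantee that the symmetry is broken completely.

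**Main Contribution.** We obtain complete symmetry breaking without writing the constraints down. Let the input be an instance of a tractable conservative class and generators of a group $G$ of its symmetries. Let $\Gamma_d$, for fixed $d\ge5$, be the class of groups with no section $A_d$. We list exactly one solution per orbit, deterministically and in polynomial space, with the following delays.

1. The delay is polynomial if $G\in\Gamma_d$. The symmetries may permute variables, values or arbitrary literals. For variable symmetries we can list precisely the lexleaders, in a variable order computed from $G$ (Corollaries 7 and 18).
2. The delay is polynomial if $G/N\in\Gamma_d$, where $N$ is a normal subgroup given as the automorphism group of a coloured tree. Interchangeable variables, values and matrix rows are examples of such $N$ (Corollary 18).
3. For every $G$, the delay is $(nq)^{O(\sqrt n)}$ times a polynomial. Here $n$ counts variables and $q$ values if $G$ permutes variables. Otherwise $n$ counts literals and $q=2$ (Corollary 18).

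We replace an arbitrary set of constraints by the constraints of a whole group, and some change of this kind is unavoidable: Theorem 2 shows that the main result of JSD implies $\mathcal P=\mathcal{NP}$. On the instances used there, partial symmetry breaking is hard while complete symmetry breaking has polynomial delay.

Our results do not follow from a fast test for being a lexleader. Even a solvable group can have exponentially large orbits, so filtering the solutions is too slow. Nor do we avoid dead ends in the search. Instead, we charge the dead ends to orbits that have already been found.

**Structure of the Paper.** Sections 2 and 3 give notation and related work. Section 4 treats lexleader constraints, first for partial and then for complete symmetry breaking. Section 5 allows other representatives and proves the main result.

## 2 Notation and Definitions

The variables and values of a CSP are listed explicitly in the input. A *literal* is a variable-value pair. A class is *tractable* if its satisfiability problem is solvable in polynomial time. A *symmetry* is a permutation of the literals that maps solutions to solutions, and a *variable symmetry* is one induced by a permutation of the variables.

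The *microstructure complement* is the hypergraph on the literals whose hyperedges are the forbidden tuples and the pairs of literals with a common variable. Its automorphisms are symmetries, called *constraint symmetries* (Cohen et al., 2006).

We work with strings $y\in D^\Omega$, where $|\Omega|=n$, $D=\{0,\dots,q-1\}$ and $q\ge2$. Permutations of $\Omega$ are composed as functions and act by $yg=y\circ g$. Given an order on $\Omega$, the *lexleader constraint* of $g$ is $y\le_{lex}yg$. A *lexleader* for $G$ satisfies the constraints of all $g\in G$, so it is the least string of its orbit.

A *box* is a product of subsets of $D$, one for each position. An *oracle* for $F\subseteq D^\Omega$ tells us whether a given box meets $F$. For variable symmetries, $\Omega$ is the set of variables and $F$ the set of solutions. For general symmetries, $\Omega$ is the set of literals, $q=2$, and $F$ consists of the indicator strings of the solutions. In both cases $F$ is $G$-invariant and a box describes a domain reduction. For a tractable conservative class, the oracle therefore runs in polynomial time. One call detects $F=\emptyset$, so we assume $F\neq\emptyset$.

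A *section* of a group is a quotient of a subgroup. The class $\Gamma_d$ is closed under subgroups, quotients and extensions, and contains all solvable groups. We use three facts, of which the last two rest on the classification of finite simple groups.

- **(F1)** Given generators of a permutation group, we can compute in polynomial time its order, its orbits, pointwise stabilisers and a generating set of size polynomial in the degree. For a transitive group of degree at least two, we can find a system of at least two blocks on which it acts primitively. We can also compute kernels and preimages for an action on a second explicit set. The elements of a group, or coset representatives of a pointwise stabiliser, can be generated in polynomial space and in polynomial time each (see Seress, 2003).
- **(F2)** For each $d$ there is a constant $c$ such that every primitive group of degree $m$ in $\Gamma_d$ has order at most $m^c$ (Babai et al., 1982; see also Pyber and Shalev, 1997).
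- **(F3)** A primitive group of degree $m$ that does not contain $A_m$ has order less than $50m^{\sqrt m}$ (Maróti, 2002).

An algorithm with $M\ge1$ outputs has *pace* $\tau$ if it prints its $j$th output within $j\tau$ steps, for every $j$, and halts within $M\tau$ steps. Pace can be turned into delay. We recall the proof because we also use the result for superpolynomial $\tau$.

**Lemma 1** (Capelli and Strozecki, 2021). *Suppose a deterministic algorithm has pace $\tau$, uses space $s$ and has at most $2^b$ outputs, where $\tau$ and $b$ are known. Then its outputs can be listed, possibly in another order, with delay $\tau\cdot\mathrm{poly}(s,b,\log\tau)$ and space $\mathrm{poly}(s,b,\log\tau)$.*

*Proof.* Run copies $0,\dots,b$ of the algorithm. Copy $0$ is responsible for the outputs up to time $\tau$, and copy $i>0$ for those at times in $(2^{i-1}\tau,2^i\tau]$. In a round, advance copies $b,\dots,0$ in this order by $2\tau$ steps each. As soon as a copy finds an output for which it is responsible, print it and begin a new round. Stop after a round without output.

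At that point copy $0$ has printed its share. If copies $0,\dots,i-1$ have printed theirs, then either nothing remains or they have printed at least $2^{i-1}$ outputs. Copy $i$ advanced by $2\tau$ steps in each of the corresponding rounds, so it has printed its share as well. □

## 3 Related Work

Lexleader constraints are due to Crawford et al. (1996). Babai and Luks (1983) compute the lexleader of a *given* string in polynomial time for groups with bounded composition factors, using an order adapted to the group. Luks and Roy (2004) obtain short lexleader formulas for abelian groups after reordering. For arbitrary groups, canonical forms are computable in quasipolynomial time (Babai, 2019), and Anders et al. (2024) study the resulting symmetry breaking predicates and barriers to shorter ones. These results compute or recognise representatives. They do not bound the time needed to find the representatives that solve a CSP.

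Algorithm 1 below is an orderly algorithm in the sense of Read (1978). Borie (2013) and Rambau (2026) develop such algorithms for general groups, and Rambau shows that most of his specialisations are not output-polynomial. Goldberg (1992) lists all unlabelled graphs with polynomial delay. We know of no earlier polynomial delay bound for complete symmetry breaking that covers all tractable conservative classes and all solvable groups. Propagating a conjunction of lexicographic constraints is $\mathcal{NP}$-hard (Bessière et al., 2004), but this alone does not exclude polynomial delay.

Several of our tools are borrowed. The recursion on orbits and blocks is that of Luks (1982) and Babai and Luks (1983), whose order we use in Lemma 6. Splitting and fusing orbits along subgroups is the principle of the ladder game (Schmalz, 1990). Lemma 13 branches on counts, as does modified orbital branching (Ostrowski et al., 2015). Lemma 16 is an elementary variant of known structure results for large alternating actions; compare the unaffected stabiliser theorem of Babai (2016) and the row normal form of Hajiaghayi and JafariRaviz (2026). Our contributions are the delay bounds and the hardness results.

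## 4 CSPs with Lexleader Constraints

### 4.1 Partial Symmetry Breaking

A constraint is in LEX if it has the form $[x_{\ell_1},\dots,x_{\ell_k}]\le_{lex}[x_{r_1},\dots,x_{r_k}]$ with $\ell_1<\dots<\ell_k$ and $\ell_j\le r_j$ for all $j$. As JSD observe, the constraint of a product of disjoint transpositions has this form once redundant pairs are dropped.

Let $P_0$ be the class of Boolean CSPs with unary and binary constraints in which the binary scopes are pairwise disjoint. This class is conservative and has polynomial delay.

**Theorem 2.** *It is $\mathcal{NP}$-hard to decide whether an instance of $P_0$, with added LEX constraints for polynomially many of its variable constraint symmetries, has a second solution. Hence Corollaries 8 and 9 of JSD fail unless $\mathcal P=\mathcal{NP}$.*

*Proof.* Let $\varphi$ be a CNF formula in $u_1,\dots,u_r$ in which no clause repeats a variable. Let $C$ consist of $2r+3$ disequalities $z\ne\bar z$ on disjoint pairs of Boolean variables. Fix any variable order, and call the earlier variable $z$ of each pair a *bit*. Two solutions of $C$ first differ at a bit, so only the bits matter in comparisons. Name the bits, in order,
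$$o_0,\ t,\ o_1,\ u_1,\ \dots,\ o_r,\ u_r,\ t'.$$
We use the constraint symmetries
$$\mathrm{flip}(z)=(z\ \bar z),\qquad \mathrm{swap}(z,v)=(z\ v)(\bar z\ \bar v),\qquad \mathrm{cross}(z,v)=(z\ \bar v)(\bar z\ v).$$
A flip always changes its bit. A swap changes both its bits if they differ, and a cross changes both if they agree. Otherwise they change nothing. A solution satisfies the constraint of a symmetry if and only if no bit changes or the first changed bit has value $0$. Add the constraints of the following products of disjoint transpositions.

1. $\mathrm{flip}(o_j)$ for $0\le j\le r$. These force $o_j=0$.
2. $\mathrm{swap}(t,t')$. This says $t\le t'$.
3. $\mathrm{swap}(o_0,t)\,\mathrm{flip}(u_j)$ for $1\le j\le r$. This says that $t=1$ or $u_j=0$.
4. For each clause, the product of $\mathrm{flip}(t')$, of $\mathrm{swap}(o_j,u_j)$ for each of its literals $u_j$, and of $\mathrm{cross}(o_j,u_j)$ for each of its literals $\neg u_j$. Such a factor changes $o_j$ exactly when its literal is true. So the constraint says that the clause holds or $t'=0$.

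Setting all bits to $0$ gives a solution. Any other solution has $t'=1$ by 1–3, and so satisfies $\varphi$ by 4. Conversely, a model of $\varphi$ gives a solution with $t=t'=1$. □

The reduction works for every variable order, so adapting the order to $C$ does not help. The proof of JSD breaks down where it asserts that a node accepted by propagation and by the oracle lies above a solution of the lexleader constraints. In our instance, whether the node $o_0=0$, $t=1$ has such a solution depends on the satisfiability of $\varphi$.

### 4.2 Complete Symmetry Breaking

We now identify the ordered set $\Omega$ with $[n]=\{1,\dots,n\}$.

**Definition 3** (Width). *The width of $G$ in this order is $w=\max_i|\{g([i]):g\in G\}|$.*

Clearly $w\le|G|$. Call a prefix $p\in D^{[i]}$ *beaten* if there are $g\in G$ and $j\le i$ with $g([j])\subseteq[i]$ and
$$[p(g(1)),\dots,p(g(j))]<_{lex}[p(1),\dots,p(j)].$$
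No lexleader extends a beaten prefix. A string of length $n$ is a lexleader exactly if it is not beaten.

**Lemma 4.** *We can decide in time $w\cdot\mathrm{poly}(n,q)$ whether a prefix is beaten.*

*Proof.* For $p\in D^{[i]}$ and $0\le j\le i$, let
$$L_j=\{g\in G: g(k)\le i\text{ and }p(g(k))=p(k)\text{ for all }k\le j\}.$$
Then $p$ is beaten if and only if, for some $j<i$, some $g\in L_j$ has $g(j+1)\le i$ and $p(g(j+1))<p(j+1)$.

The set $H_j=\{g\in L_j:g([j])=[j]\}$ is a group, and $L_jH_j=L_j$. Suppose $g,g'\in L_j$ satisfy $g([j])=g'([j])$. Then $h=g^{-1}g'$ preserves $[j]$, and $p(h(k))=p(g(h(k)))=p(g'(k))=p(k)$ for $k\le j$. So $h\in H_j$. Thus $L_j$ consists of at most $w$ cosets $gH_j$, distinguished by the images of $[j]$. We store generators of $H_j$ and one element of each coset, starting from $L_0=H_0=G$.

Let $H'$ be the stabiliser of the point $j+1$ in $H_j$. Split $L_j$ into at most $wn$ cosets $gH'$. The value $g(j+1)$ is constant on each of them, so we can check the condition above and select the cosets that form $L_{j+1}$. The group $H_{j+1}$ is generated by $H'$ and the selected representatives that preserve $[j+1]$. We reduce its generating set by (F1) and keep one representative for each image of $[j+1]$. □

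> **Procedure** $\mathrm{Search}(p)$, first called with the empty prefix
> 1. **if** $p$ has length $n$ **then** print $p$ and return;
> 2. **for** $a=0,\dots,q-1$ **do**
> 3. &emsp; **if** $pa$ extends to a member of $F$ and $pa$ is not beaten **then** $\mathrm{Search}(pa)$.
>
> **Algorithm 1:** Backtrack Search for All Lexleaders.

**Theorem 5.** *For every group $G$ and every nonempty $G$-invariant $F$, Algorithm 1 prints the lexleaders in $F$ with pace $w^2\,\mathrm{poly}(n,q)$, counting an oracle call as one step.*

*Proof.* Every prefix of a lexleader in $F$ passes both tests, and only such lexleaders are printed. They appear in lexicographic order.

For each visited prefix $p$, choose an extension $y_p\in F$. Let $\lambda(p)$ be the lexleader of its orbit, and write $y_p=\lambda(p)g_p$ with $g_p\in G$. Since $\lambda(p)\le_{lex}y_p$, the string $\lambda(p)$ has been printed by the time $\mathrm{Search}(p)$ returns.

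We claim that at most $w$ visited prefixes of length $i$ have the same value of $\lambda$. Otherwise two of them, $p\ne p'$, satisfy $g_p([i])=g_{p'}([i])$. Then $h=g_p^{-1}g_{p'}$ preserves $[i]$ and $y_{p'}=y_ph$. Hence $p'=ph$ and $p=p'h^{-1}$. The larger of $p$ and $p'$ is therefore beaten and was not visited, a contradiction.

Consider a moment at which $j$ strings have been printed. At each depth, at most $jw$ calls have returned and at most one is active. So at most $(n+1)(jw+1)$ calls have begun. Each makes at most $q$ oracle calls and $q$ tests by Lemma 4. This bounds both the time of the $j$th output and the time of termination. □

**Lemma 6.** *For $G\in\Gamma_d$, an order of width at most $n^c$ can be computed in polynomial time, where $c$ is the constant of (F2).*

*Proof.* We order an invariant set $W$ of a subgroup $H$ recursively, with width at most $|W|^c$. A single point needs no work.

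If $H$ is intransitive on $W$, order each orbit and concatenate the orders. A prefix cuts at most one orbit, so the bound is inherited.

Otherwise, choose $m\ge2$ blocks on which $H$ acts primitively, and let $K$ be the kernel of this action. Order each block with respect to $K$ and concatenate. A prefix has at most $(|W|/m)^c$ images under $K$, and $[H:K]\le m^c$ by (F2). So it has at most $|W|^c$ images under $H$.

There are fewer than $2n$ recursive calls, and each takes polynomial time by (F1). □

We can compute $w$ in time $w\cdot\mathrm{poly}(n)$ by generating the orbits of the sets $[i]$. Lemma 1 now gives the main result of this section.

**Corollary 7.** *Let $P$ be tractable and conservative. Given $C\in P$, generators of a group $G$ of variable symmetries and a variable order, the solutions that satisfy all lexleader constraints of $G$ can be listed with delay and space polynomial in the input size and the width. If $G\in\Gamma_d$ for fixed $d$, we can compute an order for which both are polynomial in the input size alone.*

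Since $w\le|G|$, the first statement gives the bound of JSD for the full set of constraints of any group, without the restriction to LEX.

Compare this with Theorem 2. The symmetries used there generate a subgroup of $(S_2\wr S_3)\times(S_2\wr S_2)^r$, which is solvable. If each $\bar z$ directly follows $z$, a prefix cuts at most one of the invariant sets of four variables and the invariant set of six. The width is then at most $2^{10}$. So adding the *remaining* constraints of the group restores polynomial delay.

The next example shows that the dependence on the width cannot be dropped for arbitrary groups and orders, unless $\mathcal P=\mathcal{NP}$.

**Example 8.** Take a graph of maximum degree three with edge set $[r]$. Use one disequality, with bit $z_e$, for every nonempty $e\subseteq[r]$ of size at most three. Let $\sigma(z)=\sum_ez_e\mathbf 1_e\in\mathbb F_2^r$. Let $G$ be generated by the permutations induced by $S_r$ and by the products of flips along a basis of $\ker\sigma$. Two solutions share an orbit exactly when their images under $\sigma$ have equal Hamming weight. So there are at most $r+1$ lexleaders.

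Place last the bits $z_e$ for which $e$ is the set of edges at a vertex. The lexleader of an orbit vanishes on all other bits if and only if some member of the orbit does. This happens exactly when the graph has a cut of the corresponding weight. The lexleaders thus reveal the size of a maximum cut, which is $\mathcal{NP}$-hard to compute for such graphs (Yannakakis, 1978).

## 5 Finding All Solutions up to Symmetry

The symmetric group $S_n$ has exponential width in every order. To handle such groups we allow representatives other than lexleaders, and we use boxes that do more than fix a prefix. Throughout this section, $H$ is a group of permutations of $\Omega$ and $W\subseteq\Omega$ is $H$-invariant. We write $\pi$ for a sufficiently large polynomial in $n$ and $q$, and we count an oracle call as one step.

### 5.1 Combining Searches

**Definition 9** (Scheme). *A scheme for $(H,W)$ gives each $H$-orbit in $D^W$ a representative and a code. Distinct orbits have distinct codes, and the codes are totally ordered. The scheme has two deterministic algorithms.*

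- *$\mathrm{Canon}(y)$ returns the code of the orbit of $y$, an element $h\in H$ such that $yh$ is the representative $r$, and generators of the stabiliser $H_r$.*
- *$\mathrm{List}(F)$, given an oracle for a nonempty $H$-invariant $F\subseteq D^W$, prints the representatives in $F$ in order of increasing code.*

*The scheme has cost $\tau$ if $\mathrm{Canon}$ takes at most $\tau$ steps and $\mathrm{List}$ has pace $\tau$, including any set-up.*

**Lemma 10.** *Let $W$ be the disjoint union of $H$-invariant sets $W_1$ and $W_2$. Suppose we have a scheme of cost $\tau_1$ for $(H,W_1)$ and, for each of its representatives $r$, a scheme of cost $\tau_2$ for $(H_r,W_2)$. Then $(H,W)$ has a scheme of cost $2\tau_1+\tau_2+\pi$.*

*Proof.* The $H$-orbits in $D^W$ correspond to pairs consisting of a representative $r$ on $W_1$ and an $H_r$-orbit on $W_2$. We join the two representatives, and we order the pairs of codes lexicographically. The second scheme is always built from the generators returned by $\mathrm{Canon}(r)$, so that it depends on $r$ only.

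For $\mathrm{Canon}(y)$, find $h_1$ such that $yh_1$ equals a representative $r$ on $W_1$. Apply the second scheme to the rest of $yh_1$, obtaining $h_2\in H_r$. Return both codes, the element $h_1h_2$ and the stabiliser from the second call.

For $\mathrm{List}(F)$, list the projection of $F$ to $W_1$. For each output $r$, list $\{z\in D^{W_2}:(r,z)\in F\}$, which is nonempty and $H_r$-invariant. A query about either set is one query about $F$. Every inner run prints something, so at most $j$ inner runs have begun at the $j$th output. The outer run and the calls $\mathrm{Canon}(r)$ have then taken at most $2j\tau_1$ steps, and the inner runs at most $j\tau_2$. The same count applies at termination. □

**Lemma 11.** *Let $K\le H$ and $H=h_1K\cup\dots\cup h_JK$, where the $h_i$ can be generated in polynomial space and in polynomial time each. A scheme of cost $\tau$ for $(K,W)$ yields a scheme of cost $O(J^2(\tau+\pi))$ for $(H,W)$.*

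*Proof.* The $H$-orbit of $y$ is the union of the $K$-orbits of the strings $yh_i$. Give it the least of their codes and the corresponding representative $r$. For each $i$ attaining the minimum, the scheme for $K$ supplies $g_i\in h_iK$ with $yg_i=r$. The elements of $H$ that take $y$ to $r$ form the union of the sets $g_iK_r$. So, for a fixed minimising index $i_0$, the group $H_r$ is generated by $K_r$ and the elements $g_{i_0}^{-1}g_i$. We reduce the generating set as we go. This implements $\mathrm{Canon}$ in $O(J(\tau+\pi))$ steps.

For $\mathrm{List}$, run the list for $K$ and print a string if its $K$-code equals its $H$-code. Each $H$-orbit contributes at most $J$ strings to the inner list, and we print the first of them. Our $j$th output is therefore among the first $jJ$ inner outputs, and the inner list is at most $J$ times as long as ours. □

In the recursions below, at most one application of Lemma 11 separates two applications of Lemma 10. The two lists in Lemma 10 work on disjoint sets, and calls of $\mathrm{Canon}$ are made one after another. So only polynomially many calls are alive at any time, codes have polynomial length, and the space is polynomial.

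### 5.2 Interchangeable Variables, Values and Rows

**Definition 12** (Tree group). *A tree group is the group induced on $\Omega$ by the colour-preserving automorphisms of a node-coloured rooted tree with leaf set $\Omega$.*

The trivial group and all groups generated by transpositions are tree groups. So is the group of all row permutations of a matrix: put the cells below their rows and colour them by column. Interchangeable values are a case of this, with the literals as cells.

**Lemma 13.** *Let $T$ be a rooted tree with leaf set $W$ in which nodes of equal depth have equally many children. If $H$ induces $\mathrm{Aut}(T)$ on $W$, then $(H,W)$ has a scheme of polynomial cost.*

*Proof.* We may suppress levels with only one child per node. For a box $B$, let $B^*$ be the union of the orbits that meet $B$. We construct a binary tree of boxes, called a *sieve*, with three properties:

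- its root is $D^W$;
- its leaves are exactly its one-element boxes;
- if $B$ has children $B_0$ and $B_1$, then $B^*$ is the disjoint union of $B_0^*$ and $B_1^*$.

If $|W|=1$, split $\{a,\dots,q-1\}$ into $\{a\}$ and $\{a+1,\dots,q-1\}$. This sieve has depth $q-1$.

Now let the root of $T$ have $m$ subtrees, each with the same sieve $\Sigma$ of depth $\delta$. A string consists of $m$ substrings, and its orbit is determined by the multiset of their orbits. A *state* is a product of $m$ nodes of $\Sigma$, none of which is a proper ancestor of another. Distinct factors $V$ of a state $X$ have disjoint sets $V^*$. Hence $X^*$ consists of the strings which, for each factor $V$, have exactly as many substrings in $V^*$ as $X$ has copies of $V$.

Start from the state consisting of $m$ copies of the root of $\Sigma$. In a state $X$, take the first factor $V$ that is not a leaf. Let it have multiplicity $\mu$ and children $V_0,V_1$. For $0\le j\le\mu$, define two boxes:

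- $X_j$ arises from $X$ by replacing the first $j$ copies of $V$ by $V_0$;
- $Y_j$ arises from $X_j$ by replacing the remaining copies of $V$ by $V_1$.

Within $X^*$, the set $X_j^*$ consists of the strings with at least $j$ substrings in $V_0^*$, and $Y_j^*$ of those with exactly $j$. For $j<\mu$ we may therefore split $X_j$ into $Y_j$ and $X_{j+1}$. We have $X_0=X$ and $X_\mu=Y_\mu$. Every $Y_j$ is a state, from which we continue.

At most $\mu$ splits move $\mu$ factors one level down in $\Sigma$, so the new sieve has depth at most $m\delta$. By induction the depth is at most $|W|(q-1)$. One step in the new sieve makes at most one step in each factor. Keeping the current sieve position at every node of $T$, we can thus perform a step in polynomial time.

Each orbit belongs to exactly one leaf of the sieve. The string at this leaf is its representative, and the path to the leaf is its code. An invariant set $F$ meets $B^*$ exactly if it meets $B$. So a depth-first search that consults the oracle at each node has no dead ends, and it implements $\mathrm{List}$.

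For $\mathrm{Canon}$, follow $y$ down the sieve. Membership of $y$ in $B^*$ is decided bottom-up in $T$ by bipartite matching: the part of $y$ below a node $u$ fits the part of $B$ below a node $v$ if and only if their children can be matched in fitting pairs. At the leaf of the sieve, the matchings give an automorphism that takes $y$ to the representative. The stabiliser of the representative is generated by exchanges of sibling subtrees carrying isomorphic strings. We take preimages in $H$ by (F1). □

**Theorem 14.** *Fix $d$. Suppose we are given generators of $G$ and a coloured tree whose tree group $N$ is a normal subgroup of $G$ with $G/N\in\Gamma_d$. Then $(G,\Omega)$ has a scheme of polynomial cost that uses polynomial space.*

*Proof.* We recurse on triples $(H,N,W)$ in which $N$ is the tree group of a given tree $T$, $N$ is normal in $H$, and $H/N\in\Gamma_d$. We let $\pi$ also cover the size of $T$.

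*Case 1: $H$ is intransitive on $W$.* Apply Lemma 10 with an orbit as $W_1$. For a representative $r$, the group $N\cap H_r$ is the tree group obtained by adding the letters of $r$ to the colours of the leaves in $W_1$. It is normal in $H_r$, and the quotient embeds in $H/N$. So both recursive calls are of the required form.

*Case 2: $N$ is transitive on $W$.* Let $T_W$ be the union of the paths from the root to $W$. The colour-preserving automorphisms of $T$ are transitive on each level of $T_W$. Given siblings $u,v$ of $T_W$, take such an automorphism $g$ with $g(u)=v$. Apply $g$ to the subtree at $u$, apply $g^{-1}$ to the subtree at $v$, and fix everything else. This gives an element of $N$. By induction on the height, these exchanges generate $\mathrm{Aut}(T_W)$. So $N$ induces $\mathrm{Aut}(T_W)$ on $W$.

Suppress the levels with one child, and let the nodes at height $i$ have $m_i\ge2$ children. The orbits of $N$ on ordered pairs of distinct points of $W$ correspond to the height $i$ of the lowest common ancestor. Their sizes are $|W|(m_i-1)m_{i-1}\cdots m_1$, which increase strictly with $i$. Since $H$ normalises $N$, it permutes these orbits and therefore fixes each of them. So $H$ also induces $\mathrm{Aut}(T_W)$, and Lemma 13 applies.

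*Case 3: $H$ is transitive on $W$ and $N$ is not.* The orbits of $N$ form a block system. Coarsen it to $m\ge2$ blocks on which $H$ acts primitively. The kernel $K$ contains $N$, so $K/N$ and $H/K$ lie in $\Gamma_d$. By (F2), $[H:K]\le m^c$. Apply Lemma 11 and recurse on $(K,N,W)$.

Let $\tau(s)$ be the largest cost of a call in which $H$ is transitive on $W$ and $|W|=s$. By repeated use of Case 1, a call whose orbits have sizes $s_i$ costs at most $\sum_i(2\tau(s_i)+\pi)$. So, for a constant $\kappa\ge1$, Case 3 costs at most
$$\kappa m^{2c}\sum_i(\tau(s_i)+\pi),\qquad\text{where }\sum_is_i=s\text{ and }s_i\le s/m.$$
Put $e=2c+2+\log_2\kappa$. If $\tau(s_i)\le\pi s_i^e$ for all $i$, this is at most $2\kappa m^{2c+1-e}\pi s^e\le\pi s^e$. Case 2 costs at most $\pi$. Hence $\tau(s)\le\pi s^e$ by induction. □

### 5.3 Arbitrary Groups

For an arbitrary group, the expensive step is an alternating or symmetric action on many small blocks. We reduce it to a wreath product $A\wr S_m$. This group permutes $m$ rows arbitrarily and applies an element of $A$ to each row independently.

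**Lemma 15.** *Suppose $H$ induces $A\wr S_m$ on $W$, arranged as $m$ rows of length $k$. Then $(H,W)$ has a scheme of cost $(nq)^{O(k)}$ that uses polynomial space.*

*Proof.* Represent an orbit by its unique string in which every row is lexicographically *greatest* in its $A$-orbit and the rows are in *non-decreasing* order. This string is also the code. $\mathrm{Canon}$ tries the at most $k!$ elements of $A$ on each row and then sorts the rows. The stabiliser is generated by the stabilisers of the single rows and by exchanges of equal rows. Again we take preimages in $H$.

$\mathrm{List}$ chooses the rows of a representative one at a time, trying the $q^k$ candidates in order. Let $t_1\le_{lex}\dots\le_{lex}t_j$ be greatest in their $A$-orbits. We claim that they begin a representative in $F$ if and only if they begin some member of $F$ whose other rows are all at least $t_j$. One direction is clear. For the other, replace each of the other rows by the greatest member of its $A$-orbit, which cannot decrease it, and sort these rows.

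The rows that are at least $t_j$ form a union of at most $k+1$ boxes, according to the first position at which they exceed $t_j$, if any. Since $F$ is invariant under row permutations, only the number of rows placed in each box matters. So $(m+1)^{k+1}$ oracle calls decide the condition, and the search has no dead ends. □

**Lemma 16.** *Suppose $W$ is partitioned into $m\ge2k+6$ rows of size $k$, which $H$ permutes as $A_m$ or $S_m$. In polynomial time we can find a subgroup $H_1$ and a union $W_1$ of $m-k-3$ rows with the following properties.*

1. *$H_1$ preserves $W_1$ and induces a wreath product $A\wr S_{m-k-3}$ on it, in coordinates that we also find.*
2. *$H_1$ contains the subgroup of $H$ that fixes each of $k+2$ specified rows setwise and each of $k$ specified points.*

*Proof.* Set aside a set $Z$ of $k+2$ rows. For distinct rows $i,j\notin Z$, an *exchange* of $i$ and $j$ is an element of $H$ that swaps these two rows, preserves $Z$, and fixes all other rows pointwise.

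We first show that exchanges exist. Let $R=Z\cup\{i,j\}$. Let $L$ be the preimage in $H$ of $\mathrm{Alt}(R)$, and let $L_0$ be the normal subgroup of $L$ that fixes the rows outside $R$ pointwise. The quotient $L/L_0$ embeds in a direct power of $S_k$, so its composition factors have order at most $k!$. The simple group $\mathrm{Alt}(R)$ has order $(k+4)!/2$, so it is not a quotient of $L/L_0$. The image of $L_0$ in $\mathrm{Alt}(R)$ is thus a nontrivial normal subgroup, and hence the whole group. An element of $L_0$ inducing $(i\ j)$ times a transposition in $Z$ is an exchange.

Choose a row $*\notin Z$. Let $I$ be the set of the remaining rows and $W_1$ their union. For $i\in I$, choose an exchange $e_i$ of $*$ and $i$. Its restriction $\alpha_i$, which maps row $*$ to row $i$, gives coordinates on row $i$. Among the elements of $H$ that preserve $Z$ and row $*$, define

- $H_0$ as the subgroup that fixes row $*$ pointwise;
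- $U_i$ as the subgroup that fixes all rows of $I\setminus\{i\}$ pointwise.

Let $A^{(i)}$ be the group that $U_i$ induces on row $i$, written in the coordinates $\alpha_i$. Let $H_1$ be generated by $H_0$ and the $U_i$. It has property 2 because $H_0$ does. The stabiliser of $Z$ and $*$ is the preimage of an explicit subgroup of $A_m$ or $S_m$, so all these objects are computable by (F1).

Suppose $g\in H_0$ maps row $i$ to row $j$. Then $ge_ig^{-1}$ is an exchange of $*$ and $j$ which acts on row $*$ as $g\alpha_i$. Hence $ge_ig^{-1}e_j^{-1}$ lies in $U_j$ and acts on row $j$ as $g\alpha_i\alpha_j^{-1}$. In coordinates, this says
$$a:=\alpha_j^{-1}g\alpha_i\in A^{(j)}.\tag{1}$$
From $gU_ig^{-1}=U_j$ we get $aA^{(i)}a^{-1}=A^{(j)}$. Together with (1), this gives $A^{(i)}=A^{(j)}$.

The group $H_0$ contains an exchange of any two rows of $I$, so it induces $\mathrm{Sym}(I)$. All $A^{(i)}$ are therefore equal to one group $A$. By (1), the action of $H_1$ on $W_1$ lies in $A\wr\mathrm{Sym}(I)$. It contains $A^I$ and induces $\mathrm{Sym}(I)$, so it is the whole wreath product. □

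**Theorem 17.** *For every group $G$ given by generators, $(G,\Omega)$ has a scheme of cost $(nq)^{O(\sqrt n)}$ that uses polynomial space.*

*Proof.* We recurse on $(H,W)$. Lemma 13 handles a single point, and Lemma 10 splits off an orbit if $H$ is intransitive. Let $H$ be transitive with $|W|=s>1$. Choose $m\ge2$ blocks of size $k=s/m$ on which $H$ acts primitively. The order of this action tells us whether it contains $A_m$.

Suppose that it does not, or that $m<2k+6$. In the latter case $m<8k$, so $m^2<8s$. By (F3), or by the bound $m!$, the kernel has index $n^{O(\sqrt s)}$. We pass to the kernel by Lemma 11. Its orbits have size at most $s/2$.

Otherwise Lemma 16 applies, and $k\le\sqrt s$. By property 2 and (F1), we can generate at most $n^{2k+2}$ elements that represent all cosets of $H_1$. Pass to $H_1$ by Lemma 11 and split off $W_1$ by Lemma 10. Use Lemma 15 on $W_1$, and recurse on the remaining $(k+3)k\le s/2$ points.

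In both cases, the largest cost $\tau(s)$ of a transitive call on at most $s$ points satisfies $\tau(s)\le(nq)^{O(\sqrt s)}\tau(\lfloor s/2\rfloor)$. The exponents form a geometric series, which gives the bound. □

We now apply Lemma 1 to $\mathrm{List}$, with the polynomial-time oracle of Section 2. This gives our main result.

**Corollary 18.** *Let $P$ be a tractable conservative class and fix $d\ge5$. Given $C\in P$ and generators of a group $G$ of symmetries of $C$, we can list exactly one solution from each orbit of $G$, deterministically and in polynomial space, with the following delays.*

1. *The delay is polynomial if $G\in\Gamma_d$. More generally, it is polynomial if we are given a coloured tree whose tree group $N$ is a normal subgroup of $G$ with $G/N\in\Gamma_d$.*
2. *For every $G$, the delay is $(nq)^{O(\sqrt n)}$ times a polynomial. For variable symmetries, $n$ is the number of variables and $q$ the number of values. Otherwise $n$ is the number of literals and $q=2$.*

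Part 1 covers, for example, interchangeable rows combined with any solvable group on the columns, and interchangeable values combined with any solvable group on the variables. For instances of bounded degree we need no assumption on the group, and it need not be supplied.

**Corollary 19.** *Let $P$ be tractable and conservative, and fix $\Delta$. Consider instances of $P$ whose microstructure complement has hyperedges of size at most $\Delta$, with each literal in at most $\Delta$ of them. One solution per orbit of the full group of constraint symmetries can be listed with polynomial delay and polynomial space.*

*Proof.* The incidence graph of the microstructure complement, with its two sides coloured differently, has degree at most $\Delta$. So isomorphisms and automorphism groups of its components are computable in polynomial time (Luks, 1982). All literals of a variable lie in one component. The solution set is therefore the product of the solution sets of the components. As it is nonempty, its oracle serves for each component.

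Within a component, the stabiliser of a literal has polynomial index. Fixing the vertices in order of their distance from that literal shows that the composition factors of the stabiliser are sections of $S_\Delta$. So it lies in $\Gamma_{\Delta+5}$. Theorem 14, Lemma 11 and Lemma 1 list the orbits of the component with polynomial delay and space.

An orbit of the whole instance chooses, for each class of $m$ isomorphic components, a multiset of $m$ orbits of one of them. We list these multisets by $m$ nested runs, each starting from a copy of the current state of the enclosing run. We then nest the loops of the different classes. No loop is empty, so delay and space remain polynomial. □

## 6 Conclusion

For tractable conservative classes, complete symmetry breaking has polynomial delay whenever the group, modulo a given normal tree group, excludes a fixed alternating section. Partial symmetry breaking by LEX constraints does not have polynomial delay unless $\mathcal P=\mathcal{NP}$, even for solvable groups of bounded width.

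For arbitrary groups we have proved only the delay bound $(nq)^{O(\sqrt n)}$, up to a polynomial factor. We do not know whether polynomial or quasipolynomial delay is possible, even for the full row and column symmetry of a matrix.
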